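\documentclass[11pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\sym}{\mathrm{Sym}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cE}{\mathcal{E}}

\title{Dimension-Free Stability of Tensor Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that approximate solutions of tensor equations are close to exact ones, with no loss in the dimension. Consider any system of bounded order and degree in $k$ unknown tensors, built from tensor products, permutations of indices and linear combinations. If the system is consistent, then tensors of bounded norm on $\R^d$ that satisfy it to error $\eta$ are within $C\eta^\alpha$ of a solution, where $C$ and $\alpha=2^{-\poly(k)}$ do not depend on $d$. Moreover, any exponent that is valid in one particular dimension $d_0=\poly(k)$ is valid in all dimensions with a single constant. This holds for the Frobenius norm and for every entrywise $\ell_p$ norm.
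\end{abstract}

\section{Introduction}
\subsection{Background}

The method of moments reduces a learning problem to a system of polynomial equations. Since moments are only known approximately, one needs these equations to be stable: an approximate solution should be near an exact one. In a fixed dimension this is automatic. By the {\L}ojasiewicz inequality, a bounded point that satisfies a consistent polynomial system to error $\eta$ is within $C\eta^\alpha$ of a solution. However, both $C$ and $\alpha$ depend on the number of variables, and the general bound on $\alpha$ is exponentially small in it.

In robust statistics this dependence is a serious obstacle. Outliers cause an error in the moments that does not shrink as more samples are taken, so even a factor of $d^{0.01}$ in $C$ ruins the final guarantee. The issue is visible in Kane's algorithm for mixtures of two Gaussians \cite{Kane}. One step there recovers a symmetric matrix $\Sigma$, up to sign, from an approximation to the symmetrized square $\sym(\Sigma\otimes\Sigma)$. Kane points out that the earlier method of Hardt and Price \cite{HP} for inverting moments loses factors of the dimension, and he avoids the loss by an argument designed for this equation. Later work \cite{LM,BDJ} found dimension-free arguments for the moment equations of larger mixtures.

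This suggests a question about the equations themselves. Those in \cite{Kane} are formed from tensor products, permutations of indices and linear combinations. \emph{For equations of this kind, is a loss in the dimension ever necessary?} We show that it is not, either in the constant or in the exponent.

\subsection{Our Results}

We first say which equations are allowed.

\begin{definition}[Tensor Expression]
Let $X_1,\ldots,X_k$ be unknown tensors of prescribed orders, where order $0$ means a scalar. A \emph{monomial} is a product of unknowns, written in index notation, in which every index appears exactly once. An \emph{expression} is a real linear combination of monomials with the same set of indices. Its \emph{order} is the number of indices, and its \emph{degree} is the largest number of factors in one of its monomials.
\end{definition}

For example, $\Sigma_{ab}-\Sigma_{ba}$ and $\Sigma_{ab}\Sigma_{ce}+\Sigma_{ac}\Sigma_{be}+\Sigma_{ae}\Sigma_{bc}-3M_{abce}$ are expressions in the unknowns $\Sigma$ and $M$. An expression can be evaluated on tensors over $\R^d$ for any $d$.

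Fix $p\in[1,\infty]$ and let $\|T\|$ be the $\ell_p$ norm of the entries of $T$. The main case is the Frobenius norm $\|T\|_F$, where $p=2$. The norm of a tuple is the largest norm of its members. A \emph{system} $F$ is a finite tuple of expressions, and $Z_d$ is the set of tuples $T$ over $\R^d$ with $F(T)=0$. We call $F$ \emph{consistent} if some $Z_d$ is nonempty. In that case all of them are, since the tensors of positive order in a solution can be replaced by zero.

\begin{definition}[Stability]
A consistent system $F$ is \emph{$\alpha$-stable in dimension $d$} if for every $R$ there is a $C$ so that every tuple $T$ over $\R^d$ with $\|T\|\leq R$ satisfies
$$
\dist(T,Z_d)\leq C\|F(T)\|^\alpha.
$$
It is \emph{uniformly $\alpha$-stable} if this holds in all dimensions with $C$ independent of $d$ and $p$.
\end{definition}

Our main theorem is the following.

\begin{theorem}\label{mainTheorem}
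For every $m$ there is a constant $c$, and for every $k\geq 2$ a dimension $d_0\leq k^c$, with the following property. Let $F$ be a consistent system of order and degree at most $m$, in $k$ unknowns of order at most $m$. Then:
\begin{enumerate}
\item For every $\alpha>0$, if $F$ is $\alpha$-stable in dimension $d_0$, it is uniformly $\alpha$-stable.
\item $F$ is uniformly $2^{-k^c}$-stable.
\end{enumerate}
\end{theorem}

Both bounds have the right form: there are quadratic systems that need $d_0=\Omega(k)$ and $\alpha=2^{-\Omega(k)}$ (Proposition \ref{tightProp}). It is also necessary to forbid summation over repeated indices. The only real solution of $A^TA=0$ is $A=0$, and yet $A=I/\sqrt d$ has $\|A\|_F=1$ and $\|A^TA\|_F=1/\sqrt d$.

Theorem \ref{mainTheorem} follows from a more general statement. Every tuple of tensors has a low-dimensional model, and whatever can be solved next to the model can be solved next to the original tuple.

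\begin{theorem}\label{modelTheorem}
For every $m$ there is a constant $c$, and for every $k\geq2$ there are $d_0,K\leq k^c$, with the following property. Let $T$ be a tuple of at most $k$ tensors of order at most $m$ over $\R^d$. Then there is a tuple $T^*$ of the same orders over $\R^{d_0}$ so that:
\begin{enumerate}
\item Every expression $F$ of order at most $m$ satisfies $K^{-1}\|F(T)\|\leq \|F(T^*)\|\leq K\|F(T)\|$.
\item For every tuple $U^*$ of at most $k$ tensors of order at most $m$ over $\R^{d_0}$, there is a tuple $U$ of the same orders over $\R^d$ so that every expression $F$ of order at most $m$ satisfies
$$
\|F(T,U)\|\leq K\|F(T^*,U^*)\|.
$$
\end{enumerate}
\end{theorem}

All errors here are multiplicative, and nothing is assumed about the norms or the conditioning of the tensors.

We give three applications in Section \ref{applicationSec}. First, the best exponent for recovering the bounded parameters of a Gaussian mixture from its Hermite moments is unchanged if we insist on a dimension-free constant. Second, unique factorization of polynomials of bounded degree is stable uniformly in the number of variables. Third, every Zariski closed property of $m$-partite pure quantum states that is preserved by local linear maps can be tested with $\poly(1/\eps)$ copies, independently of the local dimension.

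\subsection{Comparison with Prior Work}

Dimension-free stability was known for particular systems. Bombieri's inequality \cite{BBEM} gives it for the equation $fg=0$ in homogeneous polynomials. The papers \cite{Kane,LM,BDJ} treat moment equations of Gaussian mixtures. The analyses of quantum tests for product states \cite{HM}, bounded rank \cite{OW} and matrix product states \cite{SW} are also results of this type. These works use the structure of their solution sets, and several obtain far better constants than ours. We are not aware of an earlier statement for general systems.

Exact solutions are known to behave uniformly in the dimension. Ananyan and Hochster \cite{AH} showed that boundedly many polynomials of bounded degree lie in an algebra generated by a bounded regular sequence, and Erman, Sam and Snowden \cite{ESS} reproved this by differentiating relations. Draisma \cite{Draisma} proved that closed tensor properties satisfy a descending chain condition. Bik, Draisma, Eggermont and Snowden \cite{BDES} showed that such properties can be parametrized uniformly in the dimension. These theorems give no control of norms. Our Proposition \ref{exactProp} can be seen as a version of the last one in which both the number of parameters and their norms are polynomially bounded.

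Regularity lemmas for polynomials of Gaussians \cite{KaneChaos,DS,Jones} do control norms. However, they allow an additive error, and the number of pieces or the size of the coefficients grows as that error shrinks. We need one decomposition that works at all scales.

Regularization in the style of Green and Tao \cite{GT} has bounds of tower type or worse. Moshkovitz and Woodruff \cite{MW} showed that asking for a weaker form of regularity can avoid this. We follow the same principle with a different weak notion. Finally, Bik, Draisma, Lampert and Ziegler \cite{BDLZ} bounded partition rank by a polynomial in border partition rank. Our Proposition \ref{rankProp} has a much worse exponent than theirs, but it also bounds the norms of the summands.

\subsection{Techniques}

Suppose that $T=H(y)$, where $y$ is a short tuple of tensors of norm at most $1$ and $H$ is a tuple of expressions. Suppose also that whenever $F(T)$ is small, the \emph{coefficients} of the formal expression $F\circ H$ are comparably small. The coefficients of $H$ lie in a space whose dimension does not depend on $d$. We can therefore apply the {\L}ojasiewicz inequality there and find a nearby $H'$ with $F\circ H'=0$. Then $H'(y)$ is an exact solution near $T$.

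Constructing $H$ reduces to a statement about exact identities, because we can add the rescaled tensor $F(T)/\|F(T)\|$ to our tuple. So we want every identity satisfied by $T$ to become a formal identity after substituting $H$. The usual approach is to show that an identity forces some combination of the tensors to have low partition rank, and to replace that combination by its factors. This has two problems.

The first is that the factors may be enormous, with almost everything cancelling in their sum. We remove the cancellation by repeated interpolation, choosing the interpolation points by a weighted form of the maximal volume principle \cite{GTy}. The induction runs over the sets of indices that a factor may use, in a way similar to Karam's work on generalized ranks \cite{Karam}.

The second is that the new factors satisfy new identities, and chasing all of those takes too many rounds. We only require the \emph{original} identities to become formal. We show that all variables of the largest order can be removed from all of them at once, after a single recursive call on identities of lower order. The number of rounds then depends only on $m$, which makes the bounds polynomial in $k$.

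To obtain the optimal exponent we must also compare formal expressions with actual tensors in dimension $d_0$. For this we replace $y$ by long diagonal tensors. These are nearly orthogonal to all products, and this lets us convert any solution built alongside them into a formal one.

\subsection{Structure of the Paper}

Section \ref{backgroundSec} collects notation and basic facts. Section \ref{rankSec} removes cancellation from low partition rank decompositions, and Section \ref{paramSec} uses this to construct $H$. Section \ref{diagonalSec} treats diagonal tensors. We prove the main theorems in Section \ref{combineSec}, give the applications in Section \ref{applicationSec}, and list open problems in Section \ref{conclusionSec}.

\section{Background}\label{backgroundSec}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and let $S_j$ be the symmetric group. Until Section \ref{applicationSec}, the number $m$ is fixed and all tensors and expressions have order at most $m$. We write $\poly(x)$ for a quantity bounded by $(x+2)^c$, where $c$ depends only on $m$. In particular, $c$ does not depend on $d$ or $p$.

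\subsection{Tensors}

A tensor with index set $I$ is a function $[d]^I\to\R$. A bijection between index sets relabels tensors and preserves their norms. Tensors $A$ and $B$ with disjoint index sets have a product $A\otimes B$, whose index set is the union, and
$$
\|A\otimes B\|=\|A\|\,\|B\|.
$$
A \emph{product over a partition} of $I$ is a product of tensors whose index sets are the blocks of the partition. A tensor is \emph{reducible} if it is a product over a partition with at least two blocks. The \emph{partition rank} \cite{Naslund} of $T$ is the least number of reducible tensors that sum to $T$. It is subadditive, and it does not increase under scaling or relabeling. The only vector of finite partition rank is $0$.

Given a nonempty $J\subseteq I$, we can view $T$ as a matrix whose columns $T_x$, for $x\in[d]^{I\setminus J}$, are tensors with index set $J$. Fixing the indices outside $J$ replaces each block of a partition by its intersection with $J$. This gives the following.

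\begin{fact}\label{columnFact}
If $T$ is a product over a partition in which no block contains $J$, then each column $T_x$ is a product over a partition of $J$ into proper subsets.
\end{fact}

\subsection{Expressions and Substitutions}

From here through Section \ref{diagonalSec}, all variables and all members of tuples have positive order. A tuple is \emph{normalized} if its norm is at most $1$.

We treat expressions formally. For a given list of variables, $\cE_I$ is the vector space whose basis is the set of monomials with index set $I$. Monomials that differ only in the order of their factors are identified, but $X_{ab}$ and $X_{ba}$ are different. In particular $\cE_\emptyset=\R$. We declare the monomials to be orthonormal and write $|F|$ for the resulting Euclidean norm.

The index sets of the factors of a monomial are its \emph{blocks}. Let $\Lambda_J\subseteq\cE_J$ be the span of the monomials with a single factor. Sorting monomials by their blocks gives
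\begin{equation}\label{blockEquation}
\cE_I=\bigoplus_{\textrm{partitions }\pi\textrm{ of }I}\ \bigotimes_{J\in\pi}\Lambda_J.
\end{equation}

A \emph{substitution} $H$ assigns to each variable $X_a$ an expression $H_a$ of the same order in a new list of variables. We write $F\circ H$ for the result of substituting into $F$, so that $(F\circ H)(y)=F(H(y))$. Substitution preserves the order of $F$ and can only split blocks. The space $\Lambda_{[j]}$ has the basis $\sigma X_a$, where $\sigma\in S_j$ and $X_a$ has order $j$. Hence a substitution for the variables of order $j$ is the same thing as a linear map on $\Lambda_{[j]}$, taking values in expressions with index set $[j]$, that commutes with $S_j$.

In $n$ variables there are $\poly(n)$ monomials with a given index set, and each has at most $m$ factors. Both $\|\cdot\|$ and $|\cdot|$ are multiplicative on disjoint index sets. The triangle inequality therefore gives the following.

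\begin{fact}\label{sizeFact}
Let $F$ be an expression in $n$ variables.
\begin{enumerate}
\item If $y$ is normalized, then $\|F(y)\|\leq\poly(n)|F|$.
\item If $|H_a|\leq s$ for all $a$, then $|F\circ H|\leq\poly(n+s)|F|$.
\end{enumerate}
\end{fact}

\subsection{Interpolation}

We use two consequences of choosing a maximal determinant. The first is Auerbach's classical lemma.

\begin{fact}\label{auerbachFact}
Every finite-dimensional normed space has a basis of unit vectors $b_i$ so that $\max_i|\lambda_i|\leq\|\sum_i\lambda_ib_i\|$ for all real $\lambda_i$.
\end{fact}

The second selects interpolation points that are adapted to a given matrix.

\begin{lemma}\label{interpolationLemma}
Let $M$ be a matrix with columns $M_1,\ldots,M_N$, and let $W\subseteq\R^N$ be a subspace of dimension $s$. There are a set $\Omega\subseteq[N]$ of size $s$ and vectors $w_x\in W$, for $x\in\Omega$, so that:
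\begin{enumerate}
\item $w=\sum_{x\in\Omega}w(x)w_x$ for all $w\in W$.
\item $\|M_x\|\,\|w_x\|\leq2\|M\|$ for all $x\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector of column norms of $M$ has norm $\|M\|$. So if $M\neq0$, we can choose $\rho\in\R^N$ with positive entries so that $\rho(x)\geq\|M_x\|$ for all $x$ and $\|\rho\|\leq2\|M\|$. If $M=0$, the second claim is trivial and we take any positive $\rho$.

Let the rows of $B$ be a basis of $W$, and let $B_\Omega$ be the submatrix with columns in $\Omega$. Choose $\Omega$ of size $s$ to maximize $|\det B_\Omega|/\prod_{x\in\Omega}\rho(x)$. Let the $w_x$ be the rows of $B_\Omega^{-1}B$. They form a basis of $W$ that restricts to the standard basis on $\Omega$, which proves the first claim.

For $x'\notin\Omega$, Cramer's rule and maximality give
$$
|w_x(x')|=\frac{|\det B_{(\Omega\setminus\{x\})\cup\{x'\}}|}{|\det B_\Omega|}\leq\frac{\rho(x')}{\rho(x)}.
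$$
The bound $|w_x(x')|\leq\rho(x')/\rho(x)$ is immediate for $x'\in\Omega$. Thus $\rho(x)\|w_x\|\leq\|\rho\|$, which proves the second claim.
\end{proof}

\subsection{The {\L}ojasiewicz Inequality}

We use the following effective form, due to Kurdyka and Spodzieja \cite{KS}. Their bound is local, and it extends to compact sets by taking a finite cover.

\begin{fact}\label{lojFact}
Let $f:\R^N\to\R^r$ be a polynomial map of degree at most $m$ with nonempty zero set $Z$. On every compact set there is a constant $C$ so that $\dist(x,Z)\leq C|f(x)|^{1/L}$, where $L=m(6m-3)^{N-1}$.
\end{fact}

\section{Partition Rank Without Cancellation}\label{rankSec}

A shortest decomposition of a tensor into reducible tensors may have terms much larger than their sum. We show that this can be repaired with polynomially many more terms.

\begin{proposition}\label{rankProp}
A tensor $T$ of partition rank at most $r$ is a sum of $\poly(r)$ reducible tensors, each of norm at most $\poly(r)\|T\|$.
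\end{proposition}
\begin{proof}
Let $I$ be the index set. We may assume $|I|\geq2$, since otherwise $T=0$. List the nonempty proper subsets of $I$ as $J_1,J_2,\ldots$ in order of non-increasing size. Call a tensor \emph{$h$-simple} if it is a product over a partition of $I$ whose blocks are all among $J_h,J_{h+1},\ldots$. By assumption, $T$ is a sum of $r$ tensors that are $1$-simple.

We prove the following claim. If $T$ is a sum of $r$ tensors that are $h$-simple, then by subtracting at most $r$ reducible tensors of norm at most $2\|T\|$, we can obtain a sum $T'$ of at most $r+r^3$ tensors that are $(h+1)$-simple. Furthermore, $T'=0$ if $|J_h|=1$. Since $\|T'\|\leq(1+2r)\|T\|$, applying the claim fewer than $2^m$ times proves the proposition.

Let $J=J_h$. Write $T=T^0+E$, where $T^0$ is the sum of the terms that have $J$ as a block. Each such term is a tensor on $J$ times a \emph{cofactor} on $I\setminus J$. The blocks of a cofactor are different from $J$, so they come later in the list. Let $W$ be the span of the cofactors, so that $\dim W\leq r$.

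View tensors on $I$ as matrices with columns indexed by $[d]^{I\setminus J}$. Apply Lemma \ref{interpolationLemma} to the matrix $T$ and the space $W$, and define the linear map
$$
\Phi(M)=\sum_{x\in\Omega}M_x\otimes w_x.
$$
Then $\Phi(T)$ is a sum of at most $r$ reducible tensors of norm at most $2\|T\|$. The rows of $T^0$ lie in $W$, so $\Phi(T^0)=T^0$. Therefore
$$
T':=T-\Phi(T)=E-\sum_{x\in\Omega}E_x\otimes w_x.
$$

The terms of $E$ are $(h+1)$-simple. Their blocks differ from $J$ and are no larger than $J$, so none contains $J$. By Fact \ref{columnFact}, each $E_x$ is a sum of at most $r$ products over partitions of $J$ into proper subsets, and these subsets come later in the list. Each $w_x$ is a linear combination of at most $r$ cofactors. Thus each $E_x\otimes w_x$ is a sum of at most $r^2$ tensors that are $(h+1)$-simple, which gives the count $r+r^3$.

Finally, if $|J|=1$, then every partition of $I$ has a block containing $J$. So $E$ has no terms and $T'=0$.
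\end{proof}

\section{Making Identities Formal}\label{paramSec}

A \emph{relation} of a tuple $T$ is an expression $F$ with $F(T)=0$. A \emph{parametrization of $T$ of size $s$} is an equation $T=H(y)$, where $y$ is a normalized tuple of at most $s$ tensors and $|H_a|\leq s$ for all $a$. If $F$ is a relation of $T$, then $F\circ H$ is a relation of $y$. We say that the parametrization \emph{explains} $F$ if $F\circ H$ is the zero expression.

Parametrizations $T=H(y)$ and $y=G(z)$ of sizes $s$ and $s'$ compose to one of size $\poly(s+s')$, by Fact \ref{sizeFact}. Anything explained by the first is explained by the composition.

\begin{proposition}\label{exactProp}
Every normalized tuple of $k$ tensors has a parametrization of size $\poly(k)$ that explains all of its relations of order at most $m$.
\end{proposition}

We do not claim that $y$ has no relations of its own. Let $P(q)$ be the statement of the proposition, for all $k$, with ``relations of order at most $m$'' replaced by ``relations of order at most $q$''. We prove it by induction on $q$, using the following step.

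\begin{lemma}\label{eliminationLemma}
Let $1\leq j\leq q\leq m$ and assume $P(q-1)$. Then every normalized tuple $y$ of $n$ tensors has a parametrization $y=H(z)$ of size $\poly(n)$ with the following property. If $F$ is a relation of $y$ of order $q$ that involves only variables of order at most $j$, then $F\circ H$ involves only variables of order less than $j$.
\end{lemma}
\begin{proof}
By $P(q-1)$, there is a parametrization $y=G(w)$ of size $\poly(n)$ that explains all relations of $y$ of order less than $q$. Below, $\cE$ and $\Lambda$ refer to the variables $X_a$ that stand for the members $w_a$ of $w$. We first find the combinations of order $j$ variables that our relations use, and show that they have low partition rank. We then replace them by their factors.

Let $F$ be a relation as in the statement, with index set $[q]$, and let $F'=F\circ G$. This is a relation of $w$ whose blocks have size at most $j$. Fix $J\subseteq[q]$ of size $j$, and let
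$$
W=\{B\circ G:\ B\textrm{ is an expression with index set }[q]\setminus J\}.
$$
Evaluation at $w$ is injective on $W$. Indeed, if $(B\circ G)(w)=0$, then $B$ is a relation of $y$ of order $q-j<q$, and so $B\circ G=0$.

Substitution only splits blocks, and the blocks of $F$ have size at most $j$. So a monomial of $F'$ that has $J$ as a block can only arise from monomials of $F$ that have $J$ as a block. It follows that the part of $F'$ having $J$ as a block lies in $\Lambda_J\otimes W$. Letting $B_1,\ldots,B_s$ be a basis of $W$, where $s=\poly(n)$, we can write
\begin{equation}\label{splitEquation}
F'=\sum_{i=1}^sA_i\otimes B_i+E.
\end{equation}
Here $A_i\in\Lambda_J$, and no monomial of $E$ has a block containing $J$.

Evaluating \eqref{splitEquation} at $w$ and taking the column $x\in[d]^{[q]\setminus J}$ gives
$$
\sum_{i=1}^s\big(B_i(w)\big)(x)\,A_i(w)=-E(w)_x.
$$
By Fact \ref{columnFact}, the partition rank of the right side is at most the number of monomials of $E$, which is $\poly(n)$. (If $j=1$, then $E=0$.) The tensors $B_i(w)$ are linearly independent, so there are $s$ choices of $x$ for which the matrix of coefficients on the left is invertible. Solving these equations shows that each $A_i(w)$ has partition rank $\poly(n)$. The size of the inverse matrix plays no role here.

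Let $N\subseteq\Lambda_{[j]}$ be the span of all relabelings of all the $A_i$, over all choices of $F$ and $J$. It is invariant under $S_j$, so it determines a subspace $N_J\subseteq\Lambda_J$ for each $J$ of size $j$. It has a basis of at most $\dim\Lambda_{[j]}=\poly(n)$ relabeled $A_i$. Hence $A(w)$ has partition rank $\poly(n)$ for every $A\in N$.

Now consider the component of $F'$ in \eqref{blockEquation} that belongs to a partition $\pi$. For each block $J\in\pi$ of size $j$, equation \eqref{splitEquation} shows that this component lies in $N_J\otimes\bigotimes_{J'\in\pi,\,J'\neq J}\Lambda_{J'}$. Intersecting these spaces, we find that it lies in
\begin{equation}\label{supportEquation}
\bigotimes_{J\in\pi,\ |J|=j}N_J\ \otimes\bigotimes_{J\in\pi,\ |J|<j}\Lambda_J.
\end{equation}

We next eliminate $N$. Let $\Pi$ be the orthogonal projection of $\Lambda_{[j]}$ onto $N$. It commutes with $S_j$. For each variable $X_a$ of order $j$, the tensor $(\Pi X_a)(w)$ has partition rank $\poly(n)$, and it has norm $\poly(n)$ by Fact \ref{sizeFact}. Apply Proposition \ref{rankProp} to each of these tensors, and rescale the factors of the nonzero summands to have norm $1$. This gives a normalized tuple $u$ of $\poly(n)$ tensors of order less than $j$, and expressions $D_a$ in new variables $U$, so that
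$$
(\Pi X_a)(w)=D_a(u),\qquad |D_a|\leq\poly(n).
$$
Let $\Gamma$ be the substitution that sends each variable $X_a$ of order $j$ to
$$
X_a-\Pi X_a+D_a(U)
$$
and fixes the other variables. Then $w=\Gamma(w,u)$ is a parametrization of size $\poly(n)$.

Since $\Pi$ commutes with $S_j$, for every $A\in\Lambda_{[j]}$ the expression $A\circ\Gamma$ is $A-\Pi A$ plus an expression in $U$. For $A\in N$ it is thus an expression in $U$ alone. By \eqref{supportEquation}, $F'\circ\Gamma$ involves only variables of order less than $j$. We take $z=(w,u)$ and $H=G\circ\Gamma$.
\end{proof}

We can now prove Proposition \ref{exactProp}.

\begin{proof}
The only relation of order $0$ is the constant $0$, so $P(0)$ holds. Assume $P(q-1)$. Given $T$, first choose a parametrization that explains its relations of order less than $q$. Then apply Lemma \ref{eliminationLemma} with $j=q,q-1,\ldots,1$, each time to the most recent tuple, and compose the results.

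A relation of $T$ of order $q$ initially involves only variables of order at most $q$, and each application lowers this bound by one. At the end it is an expression of positive order that involves no variables, so it is zero. We have composed at most $m+1$ parametrizations, each of size polynomial in the size of the one before. The final size is therefore $\poly(k)$, which proves $P(q)$.
\end{proof}

The corresponding statement for approximate relations follows by enlarging the tuple.

\begin{corollary}\label{approximateCor}
Let $T$ be any tuple of $k$ tensors. There are a normalized tuple $y$ of $\poly(k)$ tensors and a substitution $H$ so that $T=H(y)$, and so that every expression $F$ satisfies
$$
|F\circ H|\leq\poly(k)\|F(T)\|.
$$
\end{corollary}
\begin{proof}
For $j\in[m]$, let $L_j=\{F(T):F\in\cE_{[j]}\}$. This space has dimension $\poly(k)$. Choose a basis of each $L_j$ as in Fact \ref{auerbachFact}, and let $b$ be the normalized tuple formed by all of these bases. Each member of $T$ lies in some $L_j$, so $T=\Theta(b)$ for a linear substitution $\Theta$. Let $b=G(y)$ be the parametrization from Proposition \ref{exactProp}, and set $H=\Theta\circ G$.

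The inequality is trivial for expressions of order $0$. Given $F\in\cE_{[j]}$, write $F(T)=\sum_i\lambda_ib_i$ in the basis of $L_j$, so that $|\lambda_i|\leq\|F(T)\|$. If $X_i$ is the variable for $b_i$, then $F\circ\Theta-\sum_i\lambda_iX_i$ is a relation of $b$. It is explained by $G$, which means that
$$
F\circ H=\sum_i\lambda_iG_i.
$$
There are $\poly(k)$ terms and $|G_i|\leq\poly(k)$, so the result follows.
\end{proof}

\section{Diagonal Tensors as Formal Variables}\label{diagonalSec}

Corollary \ref{approximateCor} passes from tensors to formal expressions. In this section we go in the other direction, by finding low-dimensional tensors that imitate formal variables. We use the Frobenius norm throughout this section.

\begin{proposition}\label{diagonalProp}
Let $Y$ be a list of $n$ variables and let $k\geq1$. In every dimension larger than a threshold of size $\poly(n+k)$, there is a normalized tuple $y^*$ with the same orders as $Y$ and with the following property. For every tuple $U^*$ of at most $k$ tensors in that dimension, there is a tuple $V$ of expressions in $Y$, with the same orders as $U^*$, so that every expression $F$ satisfies
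$$
|F(Y,V(Y))|\leq\poly(n+k)\|F(y^*,U^*)\|_F.
$$
\end{proposition}
\begin{proof}
Let $t$ be an integer to be chosen below. In dimension at least $nmt$, we can choose distinct standard basis vectors $e_{a,i,l}$ for $a\in[n]$, $i\in[t]$ and $l\in[m]$. If $Y_a$ has order $j$, let
$$
y^*_a=\frac1{\sqrt t}\sum_{i=1}^te_{a,i,1}\otimes\cdots\otimes e_{a,i,j}.
$$
For fixed $j$, the tensors $\sigma y^*_a$ with $\sigma\in S_j$ have norm $1$ and disjoint supports. Writing $\Lambda^Y$ for $\Lambda$ in the variables $Y$, we get
\begin{equation}\label{isometryEquation}
\|A(y^*)\|_F=|A|\qquad\textrm{for all }A\in\Lambda^Y_{[j]}.
\end{equation}
If we split the indices into two nonempty sets and view $\sigma y^*_a$ as a matrix, its nonzero singular values all equal $t^{-1/2}$. Therefore
\begin{equation}\label{incoherenceEquation}
|\langle\sigma y^*_a,B\rangle|\leq t^{-1/2}\|B\|_F\qquad\textrm{for every reducible tensor }B.
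\end{equation}

Given $U^*$, apply Corollary \ref{approximateCor} to the tuple $(y^*,U^*)$. We obtain a normalized tuple $z$, with variables $Z$, and substitutions with $y^*=G(z)$ and $U^*=G'(z)$, so that
\begin{equation}\label{transferEquation}
|F\circ(G,G')|\leq s\|F(y^*,U^*)\|_F
\end{equation}
for all $F$. Here $s=\poly(n+k)$ is an integer, which we take large enough that it also bounds the number of monomials with a given index set in $Y$ or in $Z$. The important point is that $s$ does not depend on $t$, on the dimension or on $U^*$. We may therefore fix $t=4s^4$ in advance.

It suffices to find a substitution $Z=\Psi(Y)$, with expressions of norm $\poly(n+k)$, so that $G\circ\Psi=Y$. Indeed, taking $V=G'\circ\Psi$ then gives $F(Y,V(Y))=F\circ(G,G')\circ\Psi$. The proposition follows from \eqref{transferEquation} and Fact \ref{sizeFact}.

For $A\in\Lambda^Y_{[j]}$, write
$$
A\circ G=\ell(A)+Q(A),
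$$
where $\ell(A)\in\Lambda^Z_{[j]}$ and $Q(A)$ consists of the monomials with at least two factors. The maps $\ell$ and $Q$ are linear and commute with $S_j$. The expression $Q(A)$ involves only variables of order less than $j$. By \eqref{isometryEquation} and \eqref{transferEquation}, we have $|Q(A)|\leq|A\circ G|\leq s|A|$.

We claim that $\ell$ is bounded below. Let $|A|=1$. The absolute values of the coefficients of $A$ sum to at most $s^{1/2}$, and those of $Q(A)$ sum to at most $s^{3/2}$. Each monomial of $Q(A)$ evaluates at $z$ to a reducible tensor of norm at most $1$. So \eqref{incoherenceEquation} gives
$$
|\langle A(y^*),Q(A)(z)\rangle|\leq s^2t^{-1/2}=1/2.
$$
Since $A(y^*)=\ell(A)(z)+Q(A)(z)$ has norm $1$, we conclude that
$$
1/2\leq\|\ell(A)(z)\|_F\leq s^{1/2}|\ell(A)|.
$$
Thus $\ell$ has the left inverse $\ell^+=(\ell^T\ell)^{-1}\ell^T$. It commutes with $S_j$ and has operator norm at most $2s^{1/2}$. (If $Y$ has no variable of order $j$, then $\ell^+=0$.)

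We now define $\Psi$ on the variables of order $j=1,2,\ldots,m$ in turn. For $B\in\Lambda^Z_{[j]}$ we set
$$
B\circ\Psi=\ell^+(B)-Q(\ell^+(B))\circ\Psi.
$$
The right side uses $\Psi$ only on variables of smaller order. It is linear in $B$ and commutes with $S_j$, so it defines a substitution. By Fact \ref{sizeFact} and induction on $j$, the expressions of $\Psi$ have norm $\poly(n+k)$. Finally, for $A\in\Lambda^Y_{[j]}$ we have
$$
A\circ G\circ\Psi=\ell(A)\circ\Psi+Q(A)\circ\Psi=A-Q(A)\circ\Psi+Q(A)\circ\Psi=A.
$$
Hence $G\circ\Psi=Y$, as required.
\end{proof}

\section{Putting Everything Together}\label{combineSec}

We first prove Theorem \ref{modelTheorem}.

\begin{proof}
We copy the scalar members of $T$ unchanged into $T^*$, and those of $U^*$ unchanged into $U$. These scalars can then be absorbed into the coefficients of $F$, which are arbitrary. So we may assume that all members have positive order.

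Let $T=H(y)$ be as in Corollary \ref{approximateCor}, and let $Y$ be the variables for $y$. Choose $d_0=\poly(k)$, depending only on $k$ and $m$, large enough for Proposition \ref{diagonalProp} to apply to $Y$. Let $y^*$ be the tuple it provides, and set $T^*=H(y^*)$.

In dimension $d_0$, any two entrywise $\ell_p$ norms agree up to a factor of $d_0^m=\poly(k)$. So we may use the Frobenius norm there. By Fact \ref{sizeFact} and Corollary \ref{approximateCor},
$$
\|F(T^*)\|_F\leq\poly(k)|F\circ H|\leq\poly(k)\|F(T)\|.
$$
This is the upper bound in the first claim.

For the second claim, let $V$ be given by Proposition \ref{diagonalProp} and set $U=V(y)$. Applying Fact \ref{sizeFact}, and then the proposition to the expression $F(H(\cdot),\cdot)$, we get
$$
\|F(T,U)\|=\|F(H(y),V(y))\|\leq\poly(k)|F(H(Y),V(Y))|\leq\poly(k)\|F(T^*,U^*)\|_F.
$$
The lower bound in the first claim is the case where $U^*$ is empty.
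\end{proof}

Next we prove Theorem \ref{mainTheorem}.

\begin{proof}
Take $d_0$ and $K$ from Theorem \ref{modelTheorem}, and suppose that $F$ is $\alpha$-stable in dimension $d_0$. Fix $R$, and let $C_0$ be the stability constant in dimension $d_0$ for the radius $KR$. By the equivalence of norms in that dimension, we can take $C_0$ independent of $p$.

Let $T$ be a tuple in any dimension $d$ with $\|T\|\leq R$. Its model satisfies $\|T^*\|\leq KR$ and $\|F(T^*)\|\leq K\|F(T)\|$. So there is a $U^*\in Z_{d_0}$ with
$$
\|T^*-U^*\|\leq C_0K^\alpha\|F(T)\|^\alpha.
$$
Let $U$ be the tuple that Theorem \ref{modelTheorem} associates with $U^*$. The members of $F(U)$ and of $T-U$ are all expressions in $(T,U)$. Therefore $\|F(U)\|\leq K\|F(U^*)\|=0$, and
$$
\dist(T,Z_d)\leq\|T-U\|\leq K\|T^*-U^*\|\leq C_0K^{1+\alpha}\|F(T)\|^\alpha.
$$
This proves the first claim.

In dimension $d_0$, the system is a polynomial map of degree at most $m$ in at most $kd_0^m=\poly(k)$ real variables. By Fact \ref{lojFact}, it is $2^{-\poly(k)}$-stable there. Any smaller exponent is also valid, because $F$ is bounded on bounded sets. After increasing $c$, the second claim follows from the first.
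\end{proof}

Finally, one family of examples shows that $d_0$ must grow at least linearly in $k$, and $1/\alpha$ at least exponentially.

\begin{proposition}\label{tightProp}
For every $r\geq2$, there is a system of order $1$ and degree $2$ in $3r-1$ unknowns that is $1/2$-stable in every dimension $d<r$, but is not $\alpha$-stable in dimension $r$ for any $\alpha>2^{1-r}$.
\end{proposition}
\begin{proof}
The unknowns are scalars $x_1,\ldots,x_r,s_1,\ldots,s_{r-1}$ and vectors $u_0,\ldots,u_{r-1}$. The equations are
$$
x_{i+1}=x_i^2\quad(1\leq i<r),\qquad x_ru_0+\sum_{i=1}^{r-1}s_iu_i=0.
$$

Let $d<r$, and consider a bounded tuple with error $\eta$, where we may assume $0<\eta\leq1$. Implied constants may depend on $r$ and on the bound. Replacing each $x_i$ by $x_1^{2^{i-1}}$ moves the tuple by $O(\eta)$ and leaves only an error of $O(\eta)$ in the last equation. If some $|s_i|\geq\sqrt\eta$, we remove this error by moving $u_i$ by $O(\sqrt\eta)$. Otherwise, we perturb the $d\times(r-1)$ matrix with columns $u_1,\ldots,u_{r-1}$ by $O(\sqrt\eta)$ so that its $d$ singular values are all at least $\sqrt\eta$. The error is still $O(\eta)$, and we remove it by moving $s$ by $O(\sqrt\eta)$.

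In dimension $r$, take the $u_i$ to be the standard basis, $s=0$ and $x_i=\eps^{2^{i-1}}$. The error is $\eps^{2^{r-1}}$. In any nearby solution the $u_i$ are linearly independent, so $x_r=0$ and hence $x_1=0$. For small $\eps$, the distance to a solution is thus at least $\eps$.
\end{proof}

\section{Applications}\label{applicationSec}

In this section we use the Frobenius norm.

\subsection{Mixtures of Gaussians}

Let $\theta$ be a mixture $\sum_{i=1}^rw_iN(\mu_i,I+\Sigma_i)$. By \cite[Lemma 2.7]{Kane}, its $j$th Hermite moment tensor is
$$
M_j(\theta)=\sum_{i=1}^rw_i\sum_{\pi}\ \bigotimes_{J\in\pi,\ |J|=2}\Sigma_i\ \otimes\bigotimes_{J\in\pi,\ |J|=1}\mu_i,
$$
where $\pi$ ranges over the partitions of $[j]$ into blocks of size $1$ and $2$. This is an expression in the $\mu_i$ and $\Sigma_i$.

Let $\Delta_m(\theta,\theta')=\max_{j\leq m}\|M_j(\theta)-M_j(\theta')\|_F$. Let $W(\theta,\theta')$ be the transportation distance between the two weighted sets of components, with cost $\|\mu-\mu'\|_F+\|\Sigma-\Sigma'\|_F$. Call a mixture \emph{$R$-bounded} if all $\mu_i$ and $\Sigma_i$ have norm at most $R$.

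\begin{corollary}
Let $r\geq1$ and $m\geq2$, and let $d_0$ be the dimension in Theorem \ref{modelTheorem} for $k=4r$. Suppose that $W\leq C\Delta_m^\alpha$ for all pairs of $1/2$-bounded mixtures of $r$ Gaussians in dimension $d_0$. Then for every $R\geq1$ there is a $C'$ so that $W\leq C'\Delta_m^\alpha$ for all pairs of $R$-bounded mixtures of $r$ Gaussians in every dimension.
\end{corollary}
\begin{proof}
Apply Theorem \ref{modelTheorem} to the $4r$ vectors and matrices of a pair, and keep the weights. The new matrices are symmetric, since $\Sigma_{ab}-\Sigma_{ba}$ is an expression. The new parameters have norm at most $KR$, and both $W$ and $\Delta_m$ change by a factor of at most $K$.

Now multiply the new vectors by $\lambda=1/(2KR)$ and the new matrices by $\lambda^2$. The result is a pair of $1/2$-bounded mixtures, whose covariances are in particular positive definite. This scaling multiplies $M_j$ by $\lambda^j$, and it multiplies $W$ by at least $\lambda^2$. Hence the original pair satisfies $W\leq K\lambda^{-2}C(K\Delta_m)^\alpha$.
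\end{proof}

Thus an identifiability bound of this form may be proved with any loss in the dimension, for example by one-dimensional projections. The loss can be removed afterwards without changing the exponent.

\subsection{Unique Factorization}

We identify a homogeneous polynomial with its symmetric tensor, so that multiplication is the symmetrized tensor product. The Frobenius norm is then the Bombieri norm.

\begin{corollary}
For every $m$ there are $C,\alpha>0$ with the following property. Let $f_1,\ldots,f_4$ be homogeneous polynomials of norm $1$ and degree at most $m$, in any number of variables, with $\deg f_1f_2=\deg f_3f_4$. If $\|f_1f_2-f_3f_4\|_F\leq\eta\leq1/C$, then there are homogeneous polynomials $a,b,g,h$ so that $(f_1,f_2,f_3,f_4)$ is within $C\eta^\alpha$ of $(ab,gh,ag,bh)$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{mainTheorem} to the system stating that the four tensors are symmetric and that $\sym(X_1\otimes X_2)=\sym(X_3\otimes X_4)$. This gives nearby polynomials with $f_1'f_2'=f_3'f_4'$, which are nonzero when $\eta$ is small. Let $a=\gcd(f_1',f_3')$, and write $f_1'=ab$ and $f_3'=ag$. Then $bf_2'=gf_4'$ with $b$ and $g$ coprime, so $f_2'=gh$ and $f_4'=bh$ for some $h$.
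\end{proof}

\subsection{Testing Tensor Properties}

A \emph{closed property} of complex tensors of order $m\geq1$ is a family of nonempty Zariski closed sets $\mathcal X_d\subseteq(\C^d)^{\otimes m}$ so that $L^{\otimes m}\mathcal X_d\subseteq\mathcal X_{d'}$ for every linear map $L:\C^d\to\C^{d'}$. One example is having border partition rank at most $r$. Draisma's theorem \cite{Draisma} states that every descending chain of closed properties of a fixed order is eventually constant.

Let $\Pi_{d,t}$ be the orthogonal projection onto the span of $\{x^{\otimes t}:x\in\mathcal X_d\}$.

\begin{corollary}\label{testingCor}
For every closed property there are $t$, $C$ and $\beta$ so that, for every $d$ and every unit vector $\psi\in(\C^d)^{\otimes m}$,
$$
\|(I-\Pi_{d,t})\psi^{\otimes t}\|_F^2\geq\dist(\psi,\mathcal X_d)^\beta/C.
$$
\end{corollary}
\begin{proof}
The image of $\Pi_{d,t}$ is invariant under all maps $L^{\otimes mt}$ with $L:\C^d\to\C^d$. This family is closed under adjoints, so $\Pi_{d,t}$ commutes with it. By Schur--Weyl duality, $\Pi_{d,t}$ is a complex linear combination of permutations of the $mt$ indices, and the combination is unique when $d\geq mt$.

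For $d\leq d'$, the coordinate projection maps $\mathcal X_{d'}$ onto $\mathcal X_d$, and its tensor power commutes with $\Pi_{d',t}$. So $\Pi_{d',t}$ restricts to $\Pi_{d,t}$, and one combination of permutations works for all $d$. It follows that the real and imaginary parts of
$$
F_t(\psi)=(I-\Pi_{d,t})\psi^{\otimes t}
$$
form a system of expressions in the real and imaginary parts of $\psi$.

We have $F_t(\psi)=0$ exactly when every homogeneous polynomial of degree $t$ that vanishes on $\mathcal X_d$ also vanishes at $\psi$. The zero sets of $F_1,F_2,\ldots$ are closed properties. They form a descending chain, as one sees by multiplying such polynomials by linear forms. Their intersection is $\mathcal X$, because each $\mathcal X_d$ is a Zariski closed cone. By Draisma's theorem, a single $F_t$ has zero set $\mathcal X_d$ for all $d$. We apply Theorem \ref{mainTheorem} to this system.
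\end{proof}

The left side in Corollary \ref{testingCor} is the probability that the measurement $\{\Pi_{d,t},I-\Pi_{d,t}\}$ rejects $t$ copies of the quantum state $\psi$. Repeating it $O(\eps^{-\beta})$ times gives a test that always accepts states with the property, and that rejects states $\eps$-far from it with probability at least $2/3$. The number of copies does not depend on $d$. We have no explicit bound on $t$ for a general property, and we make no claim about the time needed to perform the measurement.

\section{Conclusions and Further Work}\label{conclusionSec}

For tensor equations without repeated indices, stability in all dimensions is determined by stability in a single dimension of polynomial size. We mention three directions that our argument leaves open.

The first is the dependence on the order. The exponent $c$ comes from nesting the iteration of Section \ref{rankSec} inside the recursion of Section \ref{paramSec}, and it grows very quickly with $m$. This matters for mixtures of many Gaussians, where the number of moments grows with the number of components. We do not know whether $d_0=k^{O(m)}$ suffices.

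The second is the choice of norm. Lemma \ref{interpolationLemma} uses the fact that the norm of a matrix is determined by the norms of its columns. This fails for the spectral norm, and we do not know whether Theorem \ref{mainTheorem} holds there.

The third is positivity. The exact solution that we produce need not have nonnegative entries, even when the approximate solution does. A version of the case $p=1$ that preserves nonnegativity would give stability in total variation distance for algebraic models of discrete distributions, independently of the size of the alphabet. It would be interesting to know for which systems such a version holds.

\end{document}
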